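# EXACT CONDITIONS FOR POSTERIOR PROPRIETY IN THE BAYESIAN ENVELOPE MODEL

Claude

*Autonomous unpublished manuscript*

Khare, Pal and Su [Ann. Statist. **45** (2017) 196–222] introduced a class of improper priors for the response envelope model. They stated two sufficient conditions for posterior propriety and showed that their Gibbs samplers are Harris ergodic. We give a necessary and sufficient condition for propriety, valid for every prior in the class, every data set and every envelope dimension. It consists of a rank condition on the design and prior, and finitely many linear inequalities determined by the ranks of two scatter matrices and of their product. In particular, for a nonzero envelope dimension and a design of full rank $p$, the uniform prior almost surely gives a proper posterior exactly when $n>p+3$, however many responses there are. The criterion also corrects the published condition. We then prove that, when the product of the two scatter matrices has the largest possible rank, propriety implies that the systematic and random scan Gibbs samplers converge geometrically in $L^2$. For fixed design and hyperparameters, this rank assumption holds for almost every data set.

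*Key words and phrases.* Envelope model, posterior propriety, orthogonal group, Gibbs sampling, spectral gap.

## 1. Introduction.

### 1.1. *Background.*

Let a response $\mathbf Y\in\mathbb R^r$, $r\ge2$, be regressed on nonrandom predictors $\mathbf X\in\mathbb R^p$. The envelope model of Cook, Li and Chiaromonte [6] confines the effect of the predictors to a $u$-dimensional reducing subspace of the error covariance. In the coordinates of Khare, Pal and Su [10], it reads

$$\mathbf Y=\boldsymbol\mu+\boldsymbol\Gamma\boldsymbol\eta\mathbf X+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N_r(0,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma=\boldsymbol\Gamma\boldsymbol\Omega\boldsymbol\Gamma^T+\boldsymbol\Gamma_0\boldsymbol\Omega_0\boldsymbol\Gamma_0^T. \tag{1}$$

Here $\mathbf O=[\boldsymbol\Gamma\ \ \boldsymbol\Gamma_0]$ is orthogonal, $\boldsymbol\eta$ is $u\times p$, and $\boldsymbol\Omega,\boldsymbol\Omega_0$ are diagonal with decreasing positive entries.

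The priors of [10], recalled in Section 2, are improper. For a sample of size $n$, Theorem 1 of [10] asserts posterior propriety in two situations: when $n>\max(r,p+3)$, and when $n+2\alpha>1$, $\lambda,\lambda_0>0$ and the prior precision $\mathbf C$ of $\boldsymbol\eta$ is positive definite. Neither covers the uniform prior when $n\le r$. Theorem 2 of [10] gives Harris ergodicity of two Gibbs samplers, with no rate. Later work has developed other parameterizations, model extensions and variational approximations [4, 11, 14]. We know of no necessary and sufficient condition for propriety under the priors of [10], and of no convergence rate for its samplers.

The closest exact result is due to Berger, Sun and Song [3, Theorem 1]. They characterize propriety of the shrinkage inverse Wishart distribution through the rank of its scale matrix. Once the mean parameters are integrated out, their problem corresponds to the cases $u=0$ and $u=r$ of ours. For $0<u<r$, the columns of $\boldsymbol\Gamma$ and those of $\boldsymbol\Gamma_0$ are weighted by different, possibly singular, matrices. Orthogonality couples the two resulting sets of singularities, and the conditions of [3], imposed on each matrix separately, are no longer sufficient.

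This paper makes three contributions. First, Theorem 1 decides propriety for all data and all hyperparameters. It has no genericity assumption, so it also applies to hyperparameters chosen from the data. Second, Corollaries 1 and 2 turn the criterion into almost sure conditions on the sample size and hyperparameters. They remove the requirement $n>r$ for the uniform prior, and show that the first condition of [10] is insufficient for some other priors. Third, under a rank assumption that holds almost surely for fixed hyperparameters, Theorem 2 shows that the Gibbs samplers have a spectral gap whenever the posterior is proper.

Section 2 describes the priors, and Section 3 states the results. The proofs are collected in Section 4.

### 1.2. *Some notation.*

Let $S_{r,r}$ be the orthogonal group, with Haar probability measure $\nu$. Let $S^+_{r,r}$ consist of the orthogonal matrices in which the entry of largest absolute value in each column is positive. Up to a null set, it is $S_{r,r}$ modulo column signs.

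The columns of $\mathbf O$ are $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_r$. We list the diagonal of $\boldsymbol\Omega$, followed by that of $\boldsymbol\Omega_0$, in one vector $\boldsymbol\omega$. It ranges over the cone

$$\mathcal C=\{\boldsymbol\omega\in(0,\infty)^r:\ \omega_1\ge\dots\ge\omega_u,\ \ \omega_{u+1}\ge\dots\ge\omega_r\}.$$

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The $k$th largest singular value of a matrix is $\sigma_k(\cdot)$, taken to be zero when $k$ exceeds either dimension. The symbols $\lesssim$ and $\asymp$ hide positive constants which may depend on the data and hyperparameters.

## 2. Prior distributions and two scatter matrices.

Let $\mathbb Y$ and $\mathbb X$ be the $n\times r$ and $n\times p$ matrices of $n$ independent observations from (1). As in [10], the columns of $\mathbb X$ are centered, and $\mathbb Y_c$ is the centered version of $\mathbb Y$. We make no assumption on the rank of $\mathbb X$.

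With respect to Haar measure for $\mathbf O\in S^+_{r,r}$ and Lebesgue measure for $\boldsymbol\mu$, $\boldsymbol\eta$ and $\boldsymbol\omega\in\mathcal C$, the prior density of [10] is proportional to

$$\begin{aligned}&|\boldsymbol\Omega|^{-p/2}\exp\Big\{-\tfrac12\operatorname{tr}\big(\boldsymbol\Omega^{-1}(\boldsymbol\eta-\boldsymbol\Gamma^T\mathbf e)\mathbf C(\boldsymbol\eta-\boldsymbol\Gamma^T\mathbf e)^T\big)\Big\}\\ &\qquad\times\psi(\mathbf O)\prod_{k\le u}\omega_k^{-\alpha-1}e^{-\lambda/\omega_k}\prod_{k>u}\omega_k^{-\alpha_0-1}e^{-\lambda_0/\omega_k}.\end{aligned}\tag{2}$$

Here $\mathbf e$ is $r\times p$, $\mathbf C$ is positive semidefinite and $\lambda,\lambda_0\ge0$. We allow all real $\alpha,\alpha_0$. The factor $\psi(\mathbf O)=\exp\{-\frac12\operatorname{tr}(\mathbf D^{-1}\mathbf O^T\mathbf G\mathbf O)\}$ is a matrix Bingham kernel. We use only that it is bounded above and away from zero.

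Define the positive semidefinite matrix $\tilde{\mathbf G}$ by

$$\mathbf x^T\tilde{\mathbf G}\mathbf x=\min_{\mathbf z\in\mathbb R^p}\big\{\|\mathbb Y_c\mathbf x-\mathbb X\mathbf z\|^2+(\mathbf z-\mathbf e^T\mathbf x)^T\mathbf C(\mathbf z-\mathbf e^T\mathbf x)\big\},\tag{3}$$

and put

$$\mathbf A=\tilde{\mathbf G}+2\lambda\mathbf I_r,\qquad a=n+2\alpha-1,\qquad \mathbf B=\mathbb Y_c^T\mathbb Y_c+2\lambda_0\mathbf I_r,\qquad b=n+2\alpha_0-1 .$$

If $u=0$, the pair $(\mathbf A,a)$ plays no role, and we redefine it as $(\mathbf I_r,1)$. We do the same with $(\mathbf B,b)$ if $u=r$. Let

$$m=\operatorname{rank}\mathbf A,\qquad m_0=\operatorname{rank}\mathbf B,\qquad \ell=\operatorname{rank}(\mathbf A\mathbf B),$$

$$d=r-m-m_0+\ell,\qquad h=\min(m,m_0)-\ell .$$

Both $d$ and $h$ are nonnegative, the former by Sylvester's inequality. For integers $i,j\ge0$, define

$$g(i,j)=\max\{k(i+j-d-k):\ k=0,1,\dots,\min(i,j,h)\}.$$

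**DEFINITION 1.** A pair $(i,j)$ of nonnegative integers is *admissible* if

$$i\le\min(u,r-m),\qquad j\le\min(r-u,r-m_0),\qquad 1\le i+j\le r-\ell .$$

## 3. The posterior distribution.

### 3.1. *Conditions for posterior propriety.*

The following is our main result.

**THEOREM 1.** *For any data, any hyperparameters and any $0\le u\le r$, the posterior under* (2) *is proper if and only if the following three conditions hold:*

1. *$u=0$, or $\mathbb X^T\mathbb X+\mathbf C$ is positive definite.*
2. *$a>0$ and $b>0$.*
3. *For every admissible pair $(i,j)$,*
$$i(m-a)+j(m_0-b)>g(i,j).\tag{4}$$

Inequality (4) controls the region where $i$ columns of $\boldsymbol\Gamma$ approach $\ker\mathbf A$ while $j$ columns of $\boldsymbol\Gamma_0$ approach $\ker\mathbf B$. The term $g(i,j)$ measures the overlap between these two sets of constraints. When $h=0$, we have $g\equiv0$, and condition 3 becomes

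$$(m=r\ \text{ or }\ a<m)\qquad\text{and}\qquad(m_0=r\ \text{ or }\ b<m_0).\tag{5}$$

**REMARK 1.** In general (5) cannot replace (4). Take $n=r=2$, $p=u=1$, $\mathbf C=1$, $\lambda=\lambda_0=0$ and $\mathbb X=(1,-1)^T$. Let the responses be $\mathbf y$ and $-\mathbf y$, with $\mathbf y\notin\{0,\mathbf e\}$. Then $\mathbf A\propto(\mathbf y-\mathbf e)(\mathbf y-\mathbf e)^T$ and $\mathbf B\propto\mathbf y\mathbf y^T$. If $\mathbf y^T(\mathbf y-\mathbf e)\neq0$, the posterior is proper exactly when $\alpha,\alpha_0\in(-\frac12,0)$. If $\mathbf y^T(\mathbf y-\mathbf e)=0$, the ranks of $\mathbf A$ and $\mathbf B$ are unchanged, but the pair $(1,1)$ adds the requirement $\alpha+\alpha_0<-\frac12$.

The next lemma describes when the simpler condition (5) applies.

**LEMMA 1.** *If $\lambda>0$, $\lambda_0>0$, $\mathbf e\mathbf C=0$ or $u\in\{0,r\}$, then $h=0$ for every data set. For arbitrary fixed $\mathbb X$ and hyperparameters, $h=0$ for Lebesgue almost every $\mathbb Y$.*

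**COROLLARY 1.** *Fix $\mathbb X$ and the hyperparameters, and let $p_0=p-\operatorname{rank}\mathbf C$. For almost every $\mathbb Y$, the posterior is proper if and only if both of the following hold:*

1. *If $u>0$, then $\mathbb X^T\mathbb X+\mathbf C$ is positive definite, $n+2\alpha>1$, and at least one of $\lambda>0$, $n>r+p_0$, $2\alpha<-p_0$ holds.*
2. *If $u<r$, then $n+2\alpha_0>1$, and at least one of $\lambda_0>0$, $n>r$, $\alpha_0<0$ holds.*

### 3.2. *Consequences for particular priors.*

The uniform Haar prior of [10] has constant density. It corresponds to $\mathbf C=0$, $\psi\equiv1$, $\lambda=\lambda_0=0$, $\alpha=-p/2-1$ and $\alpha_0=-1$. Substituting these values in Corollary 1 gives the following.

**COROLLARY 2.** *Let $u\ge1$ and $\operatorname{rank}\mathbb X=p$. For every $r$ and almost every $\mathbb Y$, the posterior under the uniform Haar prior is proper if and only if $n>p+3$.*

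**REMARK 2.** The condition $n>\max(r,p+3)$ in Theorem 1 of [10] is not sufficient for every prior allowed there. Take $u\ge1$, $\mathbf C=0$ and $\alpha=\lambda=0$. By Corollary 1, the posterior is almost surely improper whenever $n\le r+p$, for instance when $(n,r,p)=(6,5,1)$. The discrepancy comes from Lemma 2 of [10], which takes the residual scatter matrix to be nonsingular once $n>\max(p,r)$, although its rank is at most $n-p-1$. The second condition of that theorem also needs $n+2\alpha_0>1$ when $u<r$. This is automatic for the priors of [10] if $n\ge4$.

### 3.3. *Convergence of the Gibbs samplers.*

Write $(\mathbf A_k,a_k,m_k)=(\mathbf A,a,m)$ for $k\le u$, and $(\mathbf A_k,a_k,m_k)=(\mathbf B,b,m_0)$ for $k>u$. Put

$$q_k(\mathbf O)=(\boldsymbol\gamma_k^T\mathbf A_k\boldsymbol\gamma_k)^{1/2}.$$

When the posterior is proper, its marginal $\pi$ on $S^+_{r,r}\times\mathcal C$ has density proportional to

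$$\psi(\mathbf O)\prod_{k=1}^r\omega_k^{-a_k/2-1}\exp\{-q_k(\mathbf O)^2/(2\omega_k)\}.\tag{6}$$

The samplers of [10] combine two kinds of *elementary update*. One redraws a single $\omega_k$ from its truncated conditional distribution. The other redraws a pair of columns of $\mathbf O$ from its conditional distribution, as in Hoff [8].

**DEFINITION 2.** A *scan* is a Markov kernel which selects one of finitely many finite sequences of elementary updates, with fixed positive probabilities, and performs it. Every elementary update must occur in at least one of the sequences.

Systematic and random scans are both of this form.

**THEOREM 2.** *Suppose that $h=0$ and that the posterior is proper. For every scan $K$ there is $\varrho<1$ such that*

$$\|K^Mf-\pi(f)\|_{L^2(\pi)}\le\varrho^M\|f-\pi(f)\|_{L^2(\pi)}$$

*for all $f\in L^2(\pi)$ and $M\ge1$.*

In particular, the chain converges geometrically in total variation from any initial law whose density with respect to $\pi$ is in $L^2(\pi)$. By Lemma 1, the theorem covers every proper posterior under the uniform Haar prior, including those with $n<r$. The constant $\varrho$ depends on the data and is not explicit. We make no claim about the samplers when $h>0$.

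## 4. Technical proofs.

### 4.1. *Reduction to an integral over the orthogonal group.*

Let $w(\mathbf O)=\prod_kq_k(\mathbf O)^{-a_k}$. Let $\mathfrak S$ be the group of permutations that preserve $\{1,\dots,u\}$ and $\{u+1,\dots,r\}$. It acts by permuting the pairs $(\boldsymbol\gamma_k,\omega_k)$.

**LEMMA 2.** *The posterior is proper if and only if conditions 1 and 2 of Theorem 1 hold and $\int w\,d\nu<\infty$.*

PROOF. Let $\boldsymbol\eta_k^T$ be the $k$th row of $\boldsymbol\eta$. The quadratic forms in the likelihood and in the prior for $\boldsymbol\eta$ add up to

$$\begin{aligned}&n(\boldsymbol\mu-\bar{\mathbf Y})^T\boldsymbol\Sigma^{-1}(\boldsymbol\mu-\bar{\mathbf Y})+\sum_{k>u}\omega_k^{-1}\|\mathbb Y_c\boldsymbol\gamma_k\|^2\\&\quad+\sum_{k\le u}\omega_k^{-1}\big\{\|\mathbb Y_c\boldsymbol\gamma_k-\mathbb X\boldsymbol\eta_k\|^2+(\boldsymbol\eta_k-\mathbf e^T\boldsymbol\gamma_k)^T\mathbf C(\boldsymbol\eta_k-\mathbf e^T\boldsymbol\gamma_k)\big\}.\end{aligned}$$

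If condition 1 fails, this expression is constant in some direction of $\boldsymbol\eta_1$, and the posterior is improper. Otherwise the Gaussian integrals over $\boldsymbol\mu$ and $\boldsymbol\eta$ contribute $|\boldsymbol\Sigma|^{1/2}|\boldsymbol\Omega|^{p/2}$, up to a constant, and (3) gives (6).

Deleting $\psi$ and passing to $S_{r,r}$ do not affect integrability. The resulting expression is $\mathfrak S$-invariant, so we may also replace $\mathcal C$ by $(0,\infty)^r$. The integral over $\omega_k$ is then infinite if $a_k\le0$, and is a constant times $q_k^{-a_k}$ if $a_k>0$. □

From now on $a,b>0$. Let $\mathcal K_A,\mathcal K_B$ be the kernels of $\mathbf A,\mathbf B$, and let $\mathcal R_A,\mathcal R_B$ be their ranges. Let $\mathbf P_k$ be the orthogonal projection onto the range of $\mathbf A_k$, so that $q_k\asymp\|\mathbf P_k\boldsymbol\gamma_k\|$. The subspaces

$$\mathcal S=\mathcal K_A\cap\mathcal R_B,\qquad\mathcal T=\mathcal K_B\cap\mathcal R_A$$

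have dimensions $s=m_0-\ell$ and $t=m-\ell$. Hence

$$h=\min(s,t),\qquad\dim\mathcal K_A=s+d,\qquad\dim\mathcal K_B=t+d,\qquad r-\ell=s+t+d.$$

The inner product, viewed as a pairing of $\mathcal K_A$ with $\mathcal K_B$, has null spaces $\mathcal S$ and $\mathcal T$, and so has rank $d$. We can therefore choose $d\times r$ matrices $\mathbf L,\mathbf L_0$, with kernels $\mathcal R_A\oplus\mathcal S$ and $\mathcal R_B\oplus\mathcal T$, such that

$$\langle\mathbf Q_A\mathbf x,\mathbf Q_B\mathbf y\rangle=\langle\mathbf L\mathbf x,\mathbf L_0\mathbf y\rangle\qquad(\mathbf x,\mathbf y\in\mathbb R^r).\tag{7}$$

Here $\mathbf Q_A,\mathbf Q_B$ are the orthogonal projections onto $\mathcal K_A,\mathcal K_B$.

### 4.2. *Proof of Theorem 1: necessity.*

Assume that $\int w\,d\nu<\infty$, and let $(i,j)$ be admissible. Put $I=\{1,\dots,i\}$, $J=\{u+1,\dots,u+j\}$ and

$$\mathcal N_\epsilon=\{\mathbf O:\ q_k(\mathbf O)\le\epsilon\text{ for all }k\in I\cup J\}.$$

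Since $w=\infty$ on $\mathcal N_0$, this set is null, and $\int_{\mathcal N_\epsilon}w\,d\nu\to0$ as $\epsilon\to0$.

Suppose that $\mathcal N_0$ contains a nonempty smooth submanifold of $S_{r,r}$ of codimension $c$. The $q_k$ are Lipschitz, so $\nu(\mathcal N_\epsilon)\gtrsim\epsilon^c$ for small $\epsilon$. Also $w\gtrsim\epsilon^{-ia-jb}$ on $\mathcal N_\epsilon$. It follows that

$$ia+jb<c.\tag{8}$$

For $(i,j)=(1,0)$ we may take $c=m$, and for $(0,1)$ we may take $c=m_0$. This proves (5), and hence (4) whenever $g(i,j)=0$.

Now let $g(i,j)>0$, and put $\bar x=\min(i,s)$, $\bar y=\min(j,t)$ and $z=i+j-d>0$. We claim that there are integers $x,y$ with

$$0\le x\le\bar x,\qquad0\le y\le\bar y,\qquad x+y=z,\qquad xy=g(i,j).$$

By admissibility, $z$ is at most each of $i+j$, $s+j$, $i+t$ and $s+t$. Thus $z\le\bar x+\bar y$. Suppose by symmetry that $\bar x\le\bar y$, so that $\bar x=\min(i,j,h)$. Then $x=\min(\bar x,\lfloor z/2\rfloor)$ attains the maximum defining $g(i,j)$. Put $y=z-x$. If $x=\bar x$, then $y\le\bar y$. If $x<\bar x$, then $y=\lceil z/2\rceil\le\bar x\le\bar y$. This proves the claim.

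Consider the $j$-dimensional subspaces $\mathcal V\subset\mathcal K_B$ with $\dim(\mathcal V\cap\mathcal T)=y$. They exist because $d-(j-y)=i-x\ge0$. They form a manifold of dimension $y(t-y)+(j-y)(t+d-j)$. Its codimension among all $j$-dimensional subspaces of $\mathbb R^r$ is therefore $jm_0+y(i-x)$.

For each such $\mathcal V$, the space $\mathcal K_A\cap\mathcal V^\perp$ has dimension $s+d-(j-y)=s+i-x\ge i$, and it has codimension $m-y$ in $\mathcal V^\perp$. Requiring an $i$-dimensional subspace $\mathcal U\subset\mathcal V^\perp$ to lie in it adds $i(m-y)$ to the codimension. The resulting orthogonal pairs $(\mathcal U,\mathcal V)$ form a nonempty submanifold of codimension

$$jm_0+y(i-x)+i(m-y)=im+jm_0-g(i,j).$$

The map sending $\mathbf O$ to the spans of its columns indexed by $I$ and by $J$ is a submersion onto the manifold of orthogonal pairs. The inverse image of our submanifold lies in $\mathcal N_0$ and has the same codimension. Now (8) gives (4). □

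### 4.3. *Proof of Theorem 1: sufficiency.*

We reduce the problem to the volume of a set of matrix pairs whose product is small. When all entries of the product have the same tolerance, such volumes are governed by the learning coefficient of reduced rank regression, found by Aoyagi and Watanabe [1]. Here each column has its own tolerance and there is a rank constraint, so we derive the estimate directly.

For sets $I\subset\{1,\dots,u\}$, $J\subset\{u+1,\dots,r\}$ and numbers $\tau_k\ge0$, $k\in I\cup J$, write

$$i(x)=\#\{k\in I:\tau_k>x\},\qquad j(x)=\#\{l\in J:\tau_l>x\},\qquad\tau^*=\max_{k\in I\cup J}\tau_k,$$

$$H(\boldsymbol\tau)=(1+\tau^*)^r\exp\int_0^\infty g(i(x),j(x))\,dx .$$

**LEMMA 3.** *Fix $c>0$ and nonempty $I,J$. Let $\mathcal B$ be the set of real $I\times J$ matrices with $|S_{kl}|\le e^{\min(\tau_k,\tau_l)}$ for all $k,l$. Then, uniformly in $\boldsymbol\tau$,*

$$\int_{\mathcal B}\det(\mathbf I+\mathbf S\mathbf S^T)^{-d/2}\exp\{-c\,\sigma_{h+1}(\mathbf S)^2\}\,d\mathbf S\lesssim H(\boldsymbol\tau).$$

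PROOF. Almost every $\mathbf S$ has full rank. Apply Gaussian elimination with complete pivoting. That is, put $\mathbf S^{(1)}=\mathbf S$. For $v\le\min(|I|,|J|)$, let $\phi_v$ be an entry of $\mathbf S^{(v)}$ of largest absolute value, located at $(k_v,l_v)$. On the remaining rows and columns, define

$$S^{(v+1)}_{kl}=S^{(v)}_{kl}-S^{(v)}_{kl_v}S^{(v)}_{k_vl}/\phi_v .$$

The subtracted term has absolute value at most $\min(|S^{(v)}_{kl_v}|,|S^{(v)}_{k_vl}|)$. By induction,

$$|S^{(v)}_{kl}|\le2^{v-1}e^{\min(\tau_k,\tau_l)},$$

and $2^{1-v}|\phi_v|$ is nonincreasing in $v$. The unit triangular factors in the elimination have entries bounded by one, and hence have bounded inverses. Thus $\sigma_v(\mathbf S)\asymp|\phi_v|$.

Define the integers $\theta_v=\lfloor\log\max(1,2^{1-v}|\phi_v|)\rfloor$, with $\theta_v=0$ after the last pivot. They are nonincreasing, and for each pivot

$$0\le\theta_v\le\min(\tau_{k_v},\tau_{l_v}),\qquad1+\sigma_v(\mathbf S)\asymp e^{\theta_v}.\tag{9}$$

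Partition $\mathcal B$ according to the pivot positions and the values $\theta_v$. There are $\lesssim(1+\tau^*)^r$ parts. Fix a nonempty part, and let $\rho(x)=\#\{v:\theta_v>x\}$. By (9), $\rho(x)\le\min(i(x),j(x))$.

Each elimination step is a shear. We may therefore use the successive pivot rows and columns as coordinates, with unit Jacobian. At step $v$, the entry in row $k$ of the pivot column is $\lesssim e^{\min(\theta_v,\tau_k)}$ in absolute value. The entry in column $l$ of the pivot row is $\lesssim e^{\min(\theta_v,\tau_l)}$.

For $x<\theta_v$, the rows and columns of the first $v$ pivots all have $\tau$-value greater than $x$, by (9). Counting the pivot once, the exponents at step $v$ thus add up to

$$\int_0^{\theta_v}\{(i(x)-v+1)+(j(x)-v)\}\,dx .$$

Summing over $v$ shows that the part has volume

$$\lesssim\exp\int_0^\infty\rho(x)\{i(x)+j(x)-\rho(x)\}\,dx.$$

On this part the determinant factor is $\asymp\exp\{-d\int_0^\infty\rho(x)\,dx\}$. The product of the two bounds is the exponential of $\int_0^\infty\rho(x)\{i(x)+j(x)-d-\rho(x)\}\,dx$.

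For $x\ge\theta_{h+1}$ we have $\rho(x)\le h$, so the last integrand is at most $g(i(x),j(x))$. For $x<\theta_{h+1}$ it is at most $r^2$. The extra factor $e^{r^2\theta_{h+1}}\lesssim(1+\sigma_{h+1}(\mathbf S))^{r^2}$ is absorbed by $\exp\{-c\sigma_{h+1}(\mathbf S)^2\}$. Summing over the parts proves the lemma. □

**LEMMA 4.** *Fix $\mathbf O^*\in S_{r,r}$. Let $I=\{k\le u:q_k(\mathbf O^*)=0\}$ and $J=\{l>u:q_l(\mathbf O^*)=0\}$ have sizes $i$ and $j$, with $i+j\ge1$. Then $(i,j)$ is admissible. Moreover, $\mathbf O^*$ has a neighborhood $\mathcal N$ such that, uniformly in $\boldsymbol\tau$,*

$$\nu\{\mathbf O\in\mathcal N:\ q_k(\mathbf O)\le e^{-\tau_k}\text{ for all }k\in I\cup J\}\lesssim H(\boldsymbol\tau)\prod_{k\in I\cup J}e^{-m_k\tau_k}.\tag{10}$$

PROOF. The matrices $(\mathbf L\boldsymbol\gamma_k^*)_{k\in I}$ and $(\mathbf L_0\boldsymbol\gamma^*_l)_{l\in J}$ have ranks at least $i-s$ and $j-t$. By (7), their column spaces are orthogonal in $\mathbb R^d$. Hence $i+j\le s+t+d=r-\ell$. The other requirements of Definition 1 are immediate.

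The assertion is symmetric in the two groups of columns, so assume that $h=s$. Let $\mathcal N$ be the ball of a small fixed radius $\delta$ about $\mathbf O^*$, and let $\mathcal E$ be the event in (10). Write $\epsilon_k=e^{-\tau_k}$ and $\epsilon_{kl}=\max(\epsilon_k,\epsilon_l)$.

*Step 1: passing to Lebesgue measure.* Order $I\cup J$ so that $\epsilon_k$ is nondecreasing, and let $\boldsymbol\Phi$ be the matrix of the corresponding columns of $\mathbf O$. Let $\mathbf T$ range over the matrices which are upper triangular in this order and satisfy the following bounds:

- Every diagonal entry satisfies $|T_{kk}-1|\le\delta$.
- If $l$ precedes $k$ and both lie in $I$ or both lie in $J$, then $|T_{lk}|\le\delta$.
- If $l$ precedes $k$ and they lie in different groups, then $|T_{lk}|\le\delta\epsilon_k$.

The map $(\boldsymbol\Phi,\mathbf T)\mapsto\mathbf Z=\boldsymbol\Phi\mathbf T$ is injective. Its Jacobian, relative to invariant measure for $\boldsymbol\Phi$ and Lebesgue measure for $\mathbf T$ and $\mathbf Z$, is a constant times a product of powers of the $T_{kk}$ [13, Theorem 2.1.13]. It is thus bounded below. If $\mathcal Z$ is the set of matrices $\mathbf Z$ obtained from $\mathbf O\in\mathcal E$, we get

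$$\nu(\mathcal E)\prod_{k\in I,\,l\in J}\epsilon_{kl}\lesssim\operatorname{Leb}(\mathcal Z).\tag{11}$$

The columns of each $\mathbf Z\in\mathcal Z$ are bounded and satisfy $\|\mathbf P_k\mathbf z_k\|\lesssim\epsilon_k$. Indeed, a preceding column $\boldsymbol\gamma_l$ of the same group has $\|\mathbf P_k\boldsymbol\gamma_l\|\lesssim\epsilon_l\le\epsilon_k$, while one of the other group enters $\mathbf z_k$ with a coefficient of size at most $\epsilon_k$.

For $k\in I$ and $l\in J$, each term of $\langle\mathbf z_k,\mathbf z_l\rangle=\sum_vT_{vk}T_{vl}$ has a factor whose indices lie in different groups. So $|\langle\mathbf z_k,\mathbf z_l\rangle|\lesssim\epsilon_{kl}$. Put $\mathbf U=(\mathbf L\mathbf z_k)_{k\in I}$ and $\mathbf V=(\mathbf L_0\mathbf z_l)_{l\in J}$. By (7), there are constants $c_1\ge1$ and $c_2>0$ such that

$$\|\mathbf U\|,\|\mathbf V\|\le c_1,\qquad|(\mathbf U^T\mathbf V)_{kl}|\le c_1\epsilon_{kl},\qquad\sigma_{i-s}(\mathbf U)\ge c_2\ \text{ if }i>s.\tag{12}$$

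The last bound holds for small $\delta$, because $\mathbf U$ is within $O(\delta)$ of a fixed matrix of rank at least $i-s$.

For $k\in I$, the vectors $\mathbf P_k\mathbf z_k$ and $\mathbf L\mathbf z_k$, together with the component of $\mathbf z_k$ in $\mathcal S$, are linear coordinates for $\mathbf z_k$. The same holds for $l\in J$, with $\mathbf L_0$ and $\mathcal T$. Therefore (11) yields

$$\nu(\mathcal E)\lesssim W\prod_{k\in I\cup J}\epsilon_k^{m_k},\qquad W=\frac{\operatorname{Leb}\{(\mathbf U,\mathbf V):\text{(12) holds}\}}{\prod_{k\in I,\,l\in J}\epsilon_{kl}} .$$

Zero-dimensional integrals are read as one. It remains to prove that $W\lesssim H(\boldsymbol\tau)$. This is clear if $I$ or $J$ is empty, so assume that neither is.

*Step 2: a Fourier bound.* The Fourier transform of a triangular function is a nonnegative squared sinc function. Hence, for all real $y$ and $\epsilon>0$,

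$$\epsilon^{-1}1\{|y|\le c_1\epsilon\}\lesssim\int(1-c_1\epsilon|x|)_+\,e^{\sqrt{-1}\,xy}\,dx .$$

Apply this to each entry of $\mathbf U^T\mathbf V$, with dual variable $S_{kl}$. Bound $1\{\|\mathbf V\|\le c_1\}$ by a multiple of $e^{-\|\mathbf V\|^2/2}$, and integrate over $\mathbf V$. Bounding the triangular factors by the indicator of $\mathcal B$ then gives

$$W\lesssim\int_{\mathcal B}\int e^{-\|\mathbf U\mathbf S\|^2/2}\,d\mathbf U\,d\mathbf S,$$

where $\mathbf U$ is subject to the first and last bounds in (12).

For such $\mathbf U$, we have $\|\mathbf U\mathbf S\|\ge c_2\sigma_{s+1}(\mathbf S)$. This is trivial unless $\min(i,j)>s$. In that case, the span of the leading $i-s$ right singular vectors of $\mathbf U$ meets the span of the leading $s+1$ left singular vectors of $\mathbf S$. A unit vector in the intersection has the form $\mathbf U^T\mathbf y$ with $\|\mathbf y\|\le1/c_2$, and $\|\mathbf S^T\mathbf U^T\mathbf y\|\ge\sigma_{s+1}(\mathbf S)$.

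The inner integral is consequently at most a constant times

$$e^{-c_2^2\sigma_{s+1}(\mathbf S)^2/4}\int_{\mathbb R^{d\times i}}e^{-(\|\mathbf U\|^2+\|\mathbf U\mathbf S\|^2)/4}\,d\mathbf U\asymp e^{-c_2^2\sigma_{s+1}(\mathbf S)^2/4}\det(\mathbf I+\mathbf S\mathbf S^T)^{-d/2}.$$

Since $s=h$, Lemma 3 completes the proof. □

We can now finish the proof of Theorem 1. Assume (4). By compactness, it suffices to show that $w$ is integrable near each $\mathbf O^*$. If no $q_k$ vanishes at $\mathbf O^*$, then $w$ is bounded nearby. Otherwise take $I,J,\mathcal N$ from Lemma 4. Shrink $\mathcal N$ so that $q_k\le1$ on $\mathcal N$ for $k\in I\cup J$, and so that the other $q_k$ are bounded below.

By (4), neither $\mathbf A$ nor $\mathbf B$ is zero, so each set $\{q_k=0\}$ is null. Split the rest of $\mathcal N$ into the cells $e^{-\tau_k-1}<q_k\le e^{-\tau_k}$, $k\in I\cup J$, with integers $\tau_k\ge0$. By (10), the integral of $w$ over a cell is

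$$\lesssim(1+\tau^*)^r\exp\Big\{-\int_0^{\tau^*}\big[i(x)(m-a)+j(x)(m_0-b)-g(i(x),j(x))\big]\,dx\Big\}.$$

For $x<\tau^*$, the pair $(i(x),j(x))$ is nonzero and componentwise at most $(i,j)$, so it is admissible. There are finitely many admissible pairs, so (4) bounds the bracket below by a constant $c>0$. Since $\sum_{\boldsymbol\tau}(1+\tau^*)^re^{-c\tau^*}<\infty$, Lemma 2 shows that the posterior is proper. □

### 4.4. *Proofs of Lemma 1 and Corollary 1.*

If $\lambda>0$, $\lambda_0>0$ or $u\in\{0,r\}$, then one of $\mathbf A,\mathbf B$ is nonsingular, and $h=0$. In all other cases $\mathbf A=\tilde{\mathbf G}$ and $\mathbf B=\mathbb Y_c^T\mathbb Y_c$. If moreover $\mathbf e\mathbf C=0$, taking $\mathbf z=0$ in (3) gives $\mathcal K_B\subset\mathcal K_A$. Then $t=0$, and so $h=0$.

For the almost sure statements, let $\mathbf Q$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}(\mathbf 1_n)\oplus\mathbb X\ker\mathbf C$. Put $\mathbf M=\mathbf Q(\mathbb Y-\mathbb X\mathbf e^T)$. By (3), $\ker\tilde{\mathbf G}=\ker\mathbf M$. Therefore

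$$\operatorname{rank}(\mathbf M\mathbb Y_c^T)=\operatorname{rank}(\tilde{\mathbf G}\,\mathbb Y_c^T\mathbb Y_c)\le\operatorname{rank}\tilde{\mathbf G}\le m^*:=\min(r,\operatorname{rank}\mathbf Q).$$

Choose $\mathbb Y^0=\mathbf Q\mathbb Y^0$ of rank $m^*$. For $\mathbb Y=z\mathbb Y^0$, the matrix $z^{-2}\mathbf M\mathbb Y_c^T$ tends to $\mathbb Y^0(\mathbb Y^0)^T$ as $z\to\infty$, and this limit has rank $m^*$. If $m^*>0$, some minor of $\mathbf M\mathbb Y_c^T$ of order $m^*$ is thus a nonzero polynomial in $\mathbb Y$. It follows that the displayed inequalities are equalities for almost every $\mathbb Y$. This proves Lemma 1.

If $\mathbb X^T\mathbb X+\mathbf C$ is positive definite, then $\mathbb X$ is injective on $\ker\mathbf C$, so $m^*=\min(r,n-1-p_0)$. Also $\operatorname{rank}\mathbb Y_c=\min(r,n-1)$ almost everywhere. Substituting these ranks in (5) gives Corollary 1. □

### 4.5. *Proof of Theorem 2.*

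Let $N=r(r-1)/2$, and let $B(\mathbf O,R)$ be the Frobenius ball of radius $R$ in $S_{r,r}$. Put $q_*(\mathbf O)=\min_kq_k(\mathbf O)$. Fix $R_0$ larger than both $\sup q_*$ and the diameter of $S_{r,r}$. Then $\nu(B(\mathbf O,R))\asymp R^N$ for $0<R\le3R_0$.

The assumption $h=0$ enters only through the next lemma.

**LEMMA 5.** *Under the assumptions of Theorem 2, there is $\kappa>0$ such that, uniformly in $\mathbf O$ and $0<R\le R_0$,*

$$\int_{B(\mathbf O,R)}\prod_{k=1}^r\max(1,R/q_k)^{a_k+\kappa}\,d\nu\lesssim R^N.\tag{13}$$

PROOF. By (5), we can choose $\kappa>0$ with $a_k+\kappa<m_k$ whenever $m_k<r$. By symmetry, assume that $\mathcal S=\{0\}$. Fix $\mathbf O^*$, and define $I,J$ as in Lemma 4. We claim that the map $\mathbf O\mapsto(\mathbf P_k\boldsymbol\gamma_k)_{k\in I\cup J}$, into the product of the ranges of the $\mathbf A_k$, is a submersion at $\mathbf O^*$.

Let $(\mathbf v_k)$ be an element of this product which is orthogonal to the image of the differential. Then $\sum_k\mathbf v_k^T\boldsymbol\Xi\boldsymbol\gamma_k^*=0$ for every skew-symmetric $\boldsymbol\Xi$. Hence $\sum_k\mathbf v_k(\boldsymbol\gamma_k^*)^T$ is symmetric, which gives

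$$\mathbf v_k=\sum_{l\in I\cup J}\langle\mathbf v_l,\boldsymbol\gamma_k^*\rangle\boldsymbol\gamma_l^*.$$

The terms with $l$ in the same group as $k$ vanish. For $k\in J$, we obtain $\mathbf v_k\in\mathcal K_A\cap\mathcal R_B=\{0\}$. The same identity then gives $\mathbf v_k=0$ for $k\in I$, proving the claim.

The vectors $\mathbf x_k=\mathbf P_k\boldsymbol\gamma_k$, $k\in I\cup J$, thus form part of a smooth bi-Lipschitz coordinate system near $\mathbf O^*$. The remaining $q_k$ are bounded below there. In these coordinates, a ball of radius $R$ lies in a product of Euclidean balls of radius $\lesssim R$. The integral of $\max(1,R/\|\mathbf x_k\|)^{a_k+\kappa}$ over any such ball in $\mathbb R^{m_k}$ is $\lesssim R^{m_k}$.

A finite cover by these coordinate neighborhoods proves (13) for all sufficiently small $R$. Covering by boundedly many balls of a fixed small radius extends it to $R\le R_0$. □

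Each elementary update acts on $L^2(\pi)$ as an orthogonal projection $P$. Summing over these updates, put $\mathcal D(f)=\sum_P\|f-Pf\|^2_{L^2(\pi)}$. We shall prove that

$$\operatorname{Var}_\pi(f)\lesssim\mathcal D(f).\tag{14}$$

Steps 1 and 2 below use path comparison in the manner of Diaconis and Saloff-Coste [7]. Step 3 adapts the chaining method used for Poincaré and Hardy inequalities with distance weights [9, 12], with (13) in the role of Aikawa's condition.

The variance and each term of $\mathcal D(f)$ are infima of $\int(f-\varphi)^2d\pi$ over classes of functions $\varphi$ that do not depend on $\psi$. It therefore suffices to prove (14) with $\psi\equiv1$, for all functions on $S_{r,r}\times\mathcal C$. In Steps 1–3, $\pi$ denotes this version of (6).

Let $\tilde\pi$ be the probability measure with the same kernel on $S_{r,r}\times(0,\infty)^r$. Then $\pi$ is $\tilde\pi$ conditioned on $\boldsymbol\omega\in\mathcal C$, an event of probability $1/|\mathfrak S|$. Under $\tilde\pi$, the matrix $\mathbf O$ has density proportional to $w$. The variables $\xi_k=\omega_k/q_k^2$ are independent of each other and of $\mathbf O$, and are inverse gamma with shape $a_k/2$ and scale $1/2$. Extend $f$ to be $\mathfrak S$-invariant, so that $\operatorname{Var}_\pi f=\operatorname{Var}_{\tilde\pi}f$.

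We repeatedly use the following observation. If two states $z,z'$ differ only in the coordinates redrawn by $P$, then $Pf(z)=Pf(z')$, so

$$|f(z)-f(z')|\le|f-Pf|(z)+|f-Pf|(z').\tag{15}$$

*Step 1: removing the dependence on $\boldsymbol\omega$.* We construct a function $F(\mathbf O)$ such that

$$\int(f-F)^2\,d\tilde\pi\lesssim\mathcal D(f).\tag{16}$$

Let $(\mathbf O,\boldsymbol\omega)\sim\pi$. Within each group, sort the columns of $\mathbf O$ by decreasing $q_k$, breaking ties lexicographically. Call the result $\mathbf O^\sharp$. Keeping $\boldsymbol\omega$ fixed, we reach it by at most $r^2$ exchanges of columns $k<l$ with $q_k\le q_l$. Each exchange alters $\sum_kq_k^2/\omega_k$ by

$$(q_l^2-q_k^2)(\omega_k^{-1}-\omega_l^{-1})\le0.$$

The density therefore does not decrease. Column permutations preserve $\nu$, so every intermediate state has law at most $|\mathfrak S|\,\pi$.

Independently, draw $\boldsymbol\xi'$ from the product inverse gamma law above, conditioned to lie in $\mathcal C$. Put $\omega_k'=q_k(\mathbf O^\sharp)^2\xi_k'$, so that $\boldsymbol\omega'\in\mathcal C$. Move from $\boldsymbol\omega$ to $\boldsymbol\omega'$ in $2r$ steps. First, for $k=1,\dots,r$, raise coordinate $k$ to $\max(\omega_k,\omega_k')$. Then, for $k=r,\dots,1$, lower it to $\omega_k'$. This path stays in $\mathcal C$, and coordinate $k$ always equals $\omega_k$ or $\omega_k'$.

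With $\xi_k=\omega_k/q_k(\mathbf O^\sharp)^2$, the joint law of $(\mathbf O^\sharp,\boldsymbol\xi,\boldsymbol\xi')$ is at most a constant times the product of $w\,d\nu$ and two copies of the product inverse gamma law. Hence each of the $2^r$ fixed ways of choosing coordinates from $\boldsymbol\omega$ or $\boldsymbol\omega'$ gives a state with law $\lesssim\tilde\pi$. Every state of the path is one of these and has its variance vector in $\mathcal C$. Its law is therefore $\lesssim\pi$.

Applying (15) along both paths gives

$$E\{f(\mathbf O,\boldsymbol\omega)-f(\mathbf O^\sharp,\boldsymbol\omega')\}^2\lesssim\mathcal D(f).$$

Let $F(\mathbf O)$ be the average of $f(\mathbf O^\sharp,\boldsymbol\omega')$ over $\boldsymbol\xi'$. Jensen's inequality gives (16) with $\pi$ in place of $\tilde\pi$. Since $f$ and $F$ are both $\mathfrak S$-invariant, (16) follows.

*Step 2: local oscillations of $F$.* Let $R_v=2^{-v}R_0$. We show that, for any fixed $0<c_3<c_4$,

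$$\sum_{v\ge0}R_v^{-N}\int_{c_3R_v\le q_*(\mathbf O)\le c_4R_v}w(\mathbf O)\int_{B(\mathbf O,3R_v)}\{F(\mathbf O)-F(\mathbf O')\}^2\,\nu(d\mathbf O')\,\nu(d\mathbf O)\lesssim\mathcal D(f).\tag{17}$$

Let $\tilde P_{kl}$ be the update of columns $k,l$ under $\tilde\pi$, and put

$$\Delta=(f-F)^2+\sum_{k<l}(f-\tilde P_{kl}f)^2.$$

Column updates leave $\boldsymbol\omega$ fixed, and $\Delta$ is $\mathfrak S$-invariant. Together with (16), this gives $\int\Delta\,d\tilde\pi\lesssim\mathcal D(f)$.

Every $\mathbf W\in S_{r,r}$ is a product of at most $r^2$ orthogonal matrices, each acting on two coordinates, whose partial products $\mathbf V$ satisfy $\|\mathbf V-\mathbf I\|\lesssim\|\mathbf W-\mathbf I\|$. Near $\mathbf I$, this follows from the inverse function theorem applied to a product of the $N$ coordinate plane rotations. Away from $\mathbf I$, any factorization into Givens rotations and a sign change will do.

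Fix $R=R_v$ and $\mathbf W\in B(\mathbf I,3R)$. Consider the states $(\mathbf O,\boldsymbol\omega)$ with

$$c_3R\le q_*(\mathbf O)\le c_4R,\qquad 1\le\xi_k\le2\quad(1\le k\le r).$$

For each partial product $\mathbf V$, including $\mathbf I$ and $\mathbf W$, we have $q_k(\mathbf O\mathbf V)\lesssim q_k(\mathbf O)+R\lesssim\omega_k^{1/2}$. The density of $\tilde\pi$ at $(\mathbf O,\boldsymbol\omega)$ is thus at most a constant times its density at $(\mathbf O\mathbf V,\boldsymbol\omega)$. Also, by (15),

$$\{F(\mathbf O)-F(\mathbf O\mathbf W)\}^2\lesssim\sum_{\mathbf V}\Delta(\mathbf O\mathbf V,\boldsymbol\omega).$$

Integrating over these states and using the invariance of $\nu$, we obtain

$$\int_{c_3R\le q_*\le c_4R}\{F(\mathbf O)-F(\mathbf O\mathbf W)\}^2w(\mathbf O)\,\nu(d\mathbf O)\lesssim\int_{c_3^2R^2\le\min_k\omega_k\le2c_4^2R^2}\Delta\,d\tilde\pi,$$

uniformly in $\mathbf W$ and $v$. Average over $\mathbf W\in B(\mathbf I,3R)$ and sum over $v$. The sets on the right have bounded overlap, so (17) follows.

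*Step 3: chaining.* Let

$$\mathcal G_v(\mathbf O)=\{\mathbf O'\in B(\mathbf O,R_v):q_*(\mathbf O')\ge c_3R_v\}.$$

By (13) and Markov's inequality, we can fix $c_3<1/2$ so small that $\nu(\mathcal G_v(\mathbf O))\asymp R_v^N$ for all $\mathbf O$ and $v$. Let $F_v(\mathbf O)$ be the $\nu$-average of $F$ over $\mathcal G_v(\mathbf O)$. This average exists because $w$ is bounded below. The function $F_0$ is constant, since $B(\mathbf O,R_0)$ is the whole group.

When $q_*(\mathbf O)>0$, let $\bar v=\bar v(\mathbf O)$ be the largest $v$ with $R_v\ge q_*(\mathbf O)$. Since $\sum_{v\le\bar v}(q_*/R_v)^\kappa\lesssim1$, the Cauchy–Schwarz inequality gives

$$(F-F_0)^2\lesssim(F-F_{\bar v})^2+\sum_{v=1}^{\bar v}(R_v/q_*)^\kappa(F_v-F_{v-1})^2.\tag{18}$$

We integrate (18) against $w\,d\nu$. As $R_{\bar v}/2<q_*\le R_{\bar v}$, Jensen's inequality bounds the integral of the first term by a constant times the left side of (17), provided $c_4\ge1$.

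For the other terms, Jensen's inequality gives

$$\{F_v(\mathbf O)-F_{v-1}(\mathbf O)\}^2\lesssim R_v^{-2N}\int_{\mathcal G_v(\mathbf O)}\int_{B(\mathbf O',3R_v)}\{F(\mathbf O')-F(\mathbf O'')\}^2\,\nu(d\mathbf O'')\,\nu(d\mathbf O').$$

Suppose that $v\le\bar v(\mathbf O)$ and $\mathbf O'\in\mathcal G_v(\mathbf O)$. The $q_k$ are Lipschitz, so $c_3R_v\le q_*(\mathbf O')\le c_4R_v$ for a suitable fixed $c_4\ge1$. For the same reason,

$$q_k(\mathbf O')\lesssim q_k(\mathbf O)\max\{1,R_v/q_k(\mathbf O)\}.$$

It follows that

$$w(\mathbf O)\{R_v/q_*(\mathbf O)\}^\kappa\lesssim w(\mathbf O')\prod_k\max\{1,R_v/q_k(\mathbf O)\}^{a_k+\kappa}.$$

By (13), the integral of the right side over $\mathbf O\in B(\mathbf O',R_v)$ is $\lesssim R_v^Nw(\mathbf O')$. Tonelli's theorem now bounds the integral of the sum in (18) by a constant times the left side of (17). Hence $\int(F-F_0)^2w\,d\nu\lesssim\mathcal D(f)$. With (16), this proves (14).

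*Step 4: arbitrary scans.* Return to the original $\pi$, and write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm. We use the alternating projection argument of Badea, Grivaux and Müller [2], which was applied to Gibbs samplers in [5].

Let $\pi(f)=0$. For a sequence of projections $P_1,\dots,P_M$, put $f_0=f$ and $f_k=P_kf_{k-1}$. Since $f_k$ lies in the range of $P_k$,

$$\|f-P_kf\|_\pi^2\le\|f-f_k\|_\pi^2\le M\sum_{l=1}^M\|f_l-f_{l-1}\|_\pi^2=M\big(\|f\|_\pi^2-\|f_M\|_\pi^2\big).$$

The operator $K$ is a convex combination of finitely many such products, and every elementary update occurs in at least one of them. Convexity of the squared norm therefore gives

$$\mathcal D(f)\lesssim\|f\|_\pi^2-\|Kf\|_\pi^2.$$

By (14), $\|Kf\|_\pi\le\varrho\|f\|_\pi$ for some $\varrho<1$ independent of $f$. Iterating this inequality proves Theorem 2. □
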